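# Valid $t$-ratio Inference for IV under Monotone Publication Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections to the IV $t$-ratio are applied to published studies, but studies are published partly because $t$ and the first-stage $F$ are large. In the Gaussian single-instrument model, suppose that a known publication rule requires a positive first stage, weakly favors larger $t$ and $F$, and either ignores $t$ or requires $t>0$. I give an explicit lower confidence bound that is valid conditional on publication and uses only the estimate, its standard error and $F$. No valid monotone adjustment of the standard error gives a higher bound for any published positive estimate. For a cutoff on $F$ alone, I also find the shortest monotone 95 percent intervals centered at the estimate. With the cutoff $F>10$, they are unbounded until $F$ reaches about 15.6, and they use 1.96 from $F=104.7$ on. Making 104.7 the cutoff moves that threshold to 172.2. If publication requires both $F>10$ and $t>1.96$, a study with $F=42$ needs a $t$-ratio of 4.53 to be significant at 5 percent.

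## 1 Introduction

Suppose that a published study estimates the model

$$Y=\beta X+u,\qquad COV(Z,u)=0,$$

with one instrument $Z$, after partialling out any covariates. A reader sees the IV estimate $\hat\beta$, its standard error $SE$, and the first-stage $F$ statistic. Lee, McCrary, Moreira and Porter (2020, 2022; hereafter LMMP) explain how to use these three numbers. The critical value 1.96 can be kept if $F>104.7$, and their $tF$ procedure supplies larger critical values below that threshold. One of their aims is to make existing studies interpretable without returning to the data.

The guarantee behind these corrections averages over all samples, including those that never reach a journal. If estimates with $F\le10$ are abandoned, the worst-case coverage of the $tF$ interval among the remaining estimates is zero. Selection on statistical significance is a further problem. It cannot be handled separately, because a lucky first stage can raise $t$ and $F$ together.

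This paper asks two questions. 1) What is the sharpest inference that the three reported numbers support, given that the study was published? 2) What becomes of the threshold 104.7 when studies are screened on $F$, and what happens if 104.7 itself becomes the screen?

The difficulty is that the effect of selection depends on the covariance between the reduced form and the first stage, and the three numbers do not reveal it. The reader therefore does not know how $t$ and $F$ would have moved together in other samples. I show that one parabola through the reported statistics bounds every such movement, whatever the covariance and the true $\beta$.

Integrating the publication probability along this parabola answers the first question for lower confidence bounds. The answer covers every known publication rule that is nondecreasing in $t$ and $F$ and meets the sign conditions of Section 2, at every level $\alpha<1/2$. The resulting bound is valid. For published positive estimates, it is at least as high as any valid bound $\hat\beta-\kappa\cdot SE$ whose multiplier is nonincreasing in $t$ and $F$.

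The interaction between the two kinds of correction can be large. Take $\hat\beta=1$, $SE=0.2$ and $F=42$, the median $F$ in LMMP's (2020) sample. Suppose that publication required a positive first stage, $F>10$ and $t>1.96$. The conventional one-sided 95 percent bound is 0.67. Correcting only for weak instruments gives 0.56, and correcting only for selection on significance gives 0.66. The sharp joint correction gives 0.23.

For the second question, I show that under a cutoff on the first stage the second tail of a 95 percent interval costs nothing beyond a floor of 1.96. The larger of 1.96 and the *one-sided* 5 percent critical value is valid for two-sided inference. No valid nonincreasing function of $F$ is smaller anywhere. The number 104.7 survives the screen $F>10$, but no threshold survives its own adoption as the screen: each adoption raises the required $\sqrt F$ by more than 1.96.

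Section 2 describes the setting and earlier work. Section 3 states the results and their practical implications, Section 4 derives them, and Section 5 concludes.

## 2 Inference for Published IV Estimates: Setting and Existing Approaches

I use the standard normal model for the reduced-form and first-stage coefficients:

$$(\hat\delta,\hat\pi)'\sim N\big((\beta\pi,\pi)',\Sigma\big),\qquad \Sigma\text{ positive definite}.\tag{1}$$

This is the limit model of Staiger and Stock (1997), and $\Sigma$ may reflect heteroskedasticity or clustering. All results below are statements about (1). The study's authors know $\Sigma$, and the reader does not.

Let $\sigma(b)$ be the standard deviation of $\hat\delta-b\hat\pi$, and let $\sigma_\pi$ be that of $\hat\pi$. Define

$$\hat\beta=\frac{\hat\delta}{\hat\pi},\qquad SE=\frac{\sigma(\hat\beta)}{|\hat\pi|},\qquad t=\frac{\hat\beta}{SE},\qquad f=\frac{\hat\pi}{\sigma_\pi},\qquad F=f^2 .$$

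Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Put $z=\Phi^{-1}(0.975)$ and $\zeta=\Phi^{-1}(0.95)$. Throughout, "1.96" stands for $z$.

Given the data, the study is published with probability $w(t,f)$. I call $w$ the *filter* and write $\Pr_w$ for probability conditional on publication.

**Assumption M.** The filter is Borel, not identically zero, nondecreasing in each argument, and zero for $f\le0$. In addition, either (A) it does not depend on $t$, or (B) it is zero for $t\le0$.

Examples include $1\{f>\sqrt{10}\}$, $1\{f>\sqrt{10},\,t>1.96\}$, and rules under which the chance of publication rises gradually.

**Remark.** For validity, the sign conditions often amount to a normalization. Suppose that the publication probability is a nondecreasing function of $(|t|,|f|)$, times an unknown constant for each pattern of signs. Condition on the signs, and reverse $Y$ or $Z$ to make both positive. This gives a filter of type (B), with "lower bound" meaning the bound on the side facing zero. If publication does not involve $t$ at all, conditioning on the sign of $f$ gives type (A). The optimality statements refer to the filters in Assumption M itself.

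The harm done by first-stage screening is well documented; see Hall, Rudebusch and Wilcox (1996), Andrews, Stock and Sun (2019), Angrist and Kolesár (2024), and LMMP themselves. The zero coverage mentioned in the introduction follows from the argument of Dufour (1997). At $\pi=0$, the law of the data does not depend on $\beta$. An interval that is bounded whenever it is published therefore has coverage tending to zero as $\beta\to\infty$.

The closest remedies are of two kinds. McCrary, Christensen and Fanelli (2016) and Andrews and Kasy (2019) correct reported results for a known filter, but their corrections do not allow for the unknown, non-normal law of a weak-IV $t$-ratio. Bi, Kang and Taylor (2020) treat IV inference after an $F$ pretest, using the full data. The $VtF$ method of Lee et al. (2023) uses an additional correlation and targets unconditional coverage.

When $\Sigma$ is available, an exact selective test follows from conditioning as in Moreira (2003) and Fithian, Sun and Taylor (2014). My proof starts from that test. The contribution is to bound it sharply without $\Sigma$, and to show that the resulting procedures are optimal.

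## 3 Valid Inference after Selection: Theoretical Results and Practical Implications

### 3.1 Sharp confidence bounds for a monotone filter

Fix $\alpha\in(0,1/2)$ and a reported pair $(t,f)$ with $w(t,f)>0$. Define a parabola and the publication probability along it:

$$T(y)=\Big(t+y+\frac{ty}{f}\Big)\Big(1+\frac yf\Big),\qquad W(y)=w\big(T(y),\,f+y\big).\tag{2}$$

Next let

$$G(\eta)=\frac{\int_0^\infty W(y)\varphi(\eta+y)\,dy}{\int_{-\infty}^\infty W(y)\varphi(\eta+y)\,dy},\qquad \eta_\alpha=\inf\{\eta:G(\eta)\le\alpha\},\tag{3}$$

with $\inf\emptyset=\infty$. The critical value is

$$k_\alpha(t,f)=\frac{\eta_\alpha f}{f-\eta_\alpha}\quad\text{if }\eta_\alpha<f,\qquad k_\alpha(t,f)=\infty\quad\text{otherwise}.\tag{4}$$

**Result 1a:** *Under Assumption M, for all $\beta,\pi,\Sigma$,*

$$\Pr\nolimits_w\big[\beta<\hat\beta-k_\alpha SE\big]\le\alpha\qquad\text{and}\qquad \Pr\nolimits_w\big[\beta>\hat\beta+k_\alpha SE\big]\le\alpha .$$

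In particular, $\hat\beta\pm k_{\alpha/2}SE$ has conditional coverage at least $1-\alpha$.

Call a multiplier $\kappa(t,f)\in[0,\infty]$ *monotone* if it is nonincreasing in each argument for $t,f>0$. Under such a rule, stronger reported results never receive a larger correction. The $tF$ procedure and LMMP's single-threshold rules have this property.

**Result 1b:** *Under Assumption M, let $\kappa$ be monotone and satisfy $\Pr_w[\beta<\hat\beta-\kappa\, SE]\le\alpha$ for all $\beta,\pi,\Sigma$. Then $\kappa(t,f)\ge k_\alpha(t,f)$ whenever $t>0$ and $w(t,f)>0$.*

The comparison holds point by point. One cannot obtain a better bound at some $(t,F)$ by accepting worse bounds elsewhere.

The formulas simplify for cutoff rules. In that case $W$ jumps from 0 to 1 at some point $-d$, where $d$ measures the margin by which the study passed. For $a\ge0$,

$$d=\begin{cases} f-a, & w=1\{f>a\},\\[2pt] f-\max\Big\{a,\ \tfrac12\big(m_0+\sqrt{m_0^2+4zm_0}\big)\Big\}, & w=1\{f>a,\ t>z\},\end{cases}\qquad m_0=\frac{f^2}{t+f}.$$

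Then $\eta_\alpha=H_\alpha(d)$, the unique solution of

$$\Phi(-\eta)=\alpha\,\Phi(d-\eta).\tag{5}$$

The margin $d$ is nondecreasing in $t$ and $f$, and $H_\alpha$ is decreasing. So for these filters $k_\alpha$ is itself monotone, and it is the smallest valid monotone multiplier. In the example of the introduction, $d\approx1.409$, $H_{.05}(d)\approx2.416$ and $k_{.05}\approx3.85$.

**Remark.** For validity, the reader need not know how studies below the cutoff are treated. Suppose that the publication probability is a positive constant on the passing region and arbitrary elsewhere. Report the whole real line outside that region. The additional publications then produce no errors, so they can only raise coverage.

### 3.2 Two-sided intervals and thresholds for $F$

Now consider the screen $w=1\{f>\sqrt s\}$, where $s\ge0$. Define

$$k^*_s(f)=\max\{1.96,\ k_{.05}(f)\},$$

with $k_{.05}$ given by (4) and (5) at $d=f-\sqrt s$.

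**Result 2a:** *Under this screen, $\hat\beta\pm k_s^*(f)\,SE$ has conditional coverage at least 0.95 for all $\beta,\pi,\Sigma$. If $\kappa(f)$ is nonincreasing and $\hat\beta\pm\kappa(f)\,SE$ has the same guarantee, then $\kappa(f)\ge k_s^*(f)$ for every $f>\sqrt s$.*

**Table 1: Value of $|t|$ needed to reject $\beta=0$ at the 5 percent level**

| Publication requires | $F=15$ | 20 | 25 | 30 | 42 | 64 | 104.7 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| (selection ignored) | 2.86 | 2.61 | 2.46 | 2.36 | 2.21 | 2.08 | 1.96 | 1.96 |
| $f>\sqrt{10}$ | $\infty$ | 5.95 | 3.42 | 2.73 | 2.25 | 2.08 | 1.96 | 1.96 |
| $f>\sqrt{10}$ and $t>1.96$ | $\infty$ | 5.95 | 5.32 | 4.99 | 4.53 | 4.14 | 3.83 | 3.03 |

*Entries are rounded up. Row 1 is $\max\{z,\zeta f/(f-\zeta)\}$, which sets $d=\infty$ and is close to $tF$ in this range. Row 2 is $k^*_{10}$. Row 3 solves $t=k_{.05}(t,f)$. Its limit, $\Phi^{-1}(0.99875)\approx3.023$, is the file-drawer critical value of McCrary, Christensen and Fanelli (2016).*

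By (5), the interval is bounded exactly when $\Phi(-f)<0.05\,\Phi(-\sqrt s)$. For $s=10$, this requires $F$ above about 15.6. The cost of the $F$ screen then fades quickly and is small by $F=42$. The interaction with selection on significance fades much more slowly, as the last row shows.

**Remark.** If the screen is $F>10$ regardless of sign, $k^*_{10}(|f|)$ remains valid. It is also almost minimal. For $F\ge20$, no valid nonincreasing rule is smaller than the same formula with $0.05$ in (5) replaced by $0.0500002$ (Section 4.3).

A *threshold rule* reports $\hat\beta\pm1.96\,SE$ if $F>\bar F$ and the real line otherwise. Let $\bar F(s)$ be the smallest threshold that guarantees 95 percent coverage under the screen $f>\sqrt s$.

**Result 2b:** *The number $\sqrt{\bar F(s)}$ is the unique root $f>\sqrt s$ of*

$$\Phi\Big(-\frac{zf}{z+f}\Big)=0.05\,\Phi\Big(\frac{f^2}{z+f}-\sqrt s\Big).\tag{6}$$

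*For every $s\ge0$, $\sqrt{\bar F(s)}-\sqrt s>1.96$, and this difference tends to 1.96 as $s\to\infty$.*

Suppose that each corrected threshold is adopted as the next screen. Solving (6) and rounding up gives the sequence

$$10\ \to\ 104.7\ \to\ 172.2\ \to\ 248.3\ \to\ \cdots,$$

which diverges by Result 2b. Christensen, commenting on McCrary, Christensen and Fanelli (2016), raised the possibility of a similar arms race for the $t$-ratio.

Although 104.7 withstands a hard screen at 10, threshold rules are sensitive to a mild preference for large $F$ that extends over a wide range.

**Result 2c:** *Let $w=\min\{1,(f/M)^\gamma\}$ for $f>0$ and $w=0$ otherwise, with $\gamma\ge0.09$. For every finite $\bar F$, the threshold rule has worst-case conditional coverage below 0.95 for all sufficiently large $M$.*

At $\gamma=0.09$, doubling $F$ multiplies the chance of publication by at most 1.032. Result 2c concerns exact validity, and the shortfall exhibited in its proof is small. Result 1a supplies valid intervals for these filters.

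## 4 Derivations of Results and Discussion

Define

$$t_b=\frac{\hat\beta-b}{SE},\qquad t_{AR}(b)=\frac{\hat\delta-b\hat\pi}{\sigma(b)},\qquad h(c,f)=\frac{cf}{c+f}\quad(c\ge0,\ f>0).$$

Here $t_{AR}(b)$ is the signed Anderson and Rubin (1949) statistic. The function $h$ is nondecreasing in both arguments, and it increases strictly from $0$ to $f$ as $c$ runs from $0$ to $\infty$.

Let $V=\Sigma^{-1/2}(\hat\delta,\hat\pi)'$, which has identity covariance. Both $f$ and $t_{AR}(b)$ are inner products of $V$ with unit vectors. Write $\omega(V)$ for the publication probability as a function of $V$.

Some properties of (2)–(4) are used repeatedly. In case (B), put $h_0=h(t,f)$, so that

$$T(y)=t(1+y/h_0)(1+y/f).$$

Then $W=0$ on $y\le-h_0$, and $T$ increases on $y>-h_0$. Thus $W$ is nondecreasing, as it plainly is in case (A). Also,

$$\frac1{G(\eta)}-1=\frac{\int_{-\infty}^0W(y)e^{-\eta y-y^2/2}\,dy}{\int_0^\infty W(y)e^{-\eta y-y^2/2}\,dy},$$

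so $G$ is nonincreasing. Comparing $W$ with $W(0)>0$ gives $G(\eta)\ge\Phi(-\eta)$. Hence $\eta_\alpha\ge\Phi^{-1}(1-\alpha)>0$. For finite $c>0$, it follows that

$$c>k_\alpha\iff h(c,f)>\eta_\alpha,\qquad c<k_\alpha\iff h(c,f)<\eta_\alpha.\tag{7}$$

For a cutoff filter, $G(\eta)=\Phi(-\eta)/\Phi(d-\eta)$. When $d>0$, this decreases strictly from 1 to 0 in $\eta$, and it decreases strictly in $d$. So $H_\alpha$ is continuous and strictly decreasing, from $\infty$ to $\Phi^{-1}(1-\alpha)$. The second formula for $d$ in Section 3.1 comes from solving $T(-d)=z$.

### 4.1 Validity: Result 1a

The first lemma is also a direct consequence of the identity relating $t$, $t_{AR}$ and $f$ in LMMP (2020, equation 2).

**Lemma 1.** *If $f>0$, then $t_{AR}(b)$ has the sign of $t_b$, and $|t_{AR}(b)|\ge h(|t_b|,f)$.*

*Proof.* We have $t_{AR}(b)=t_b\,\hat\pi\,SE/\sigma(b)$. The triangle inequality for standard deviations gives

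$$\sigma(b)\le\sigma(\hat\beta)+|\hat\beta-b|\sigma_\pi=\hat\pi\,SE\,(1+|t_b|/f).\qquad\square$$

The second lemma explains the parabola. Its bounds involve neither $\beta$ nor $\Sigma$.

**Lemma 2.** *Suppose $\omega(V)>0$, and construct $W$ from the pair $(t,f)$ at $V$. If $\|V'-V\|=y$, then*

$$W(-y)\le\omega(V')\le W(y).$$

*Proof.* In this proof, primes denote statistics at $V'$. Since $|f'-f|\le y$, case (A) is immediate.

In case (B), $t>0$. Direct calculation gives $\|V\|^2=\hat\pi^2\sigma(\hat\beta)^2/\det\Sigma$. Therefore, on the half-plane $f>0$,

$$t=K\,r\,\frac{f}{\|V\|},\qquad r=t_{AR}(0),\qquad K=\frac{\sigma(0)\sigma_\pi}{\sqrt{\det\Sigma}}.\tag{8}$$

I bound the two variable factors separately. By Lemma 1, $r\ge h_0$. Since $|r'-r|\le y$,

$$|r'/r-1|\le y/h_0.\tag{9}$$

Choose orthonormal coordinates in which $f$ is the second coordinate, and suppose $f'>0$. Let $\psi,\psi'\in(0,\pi)$ be the polar angles of $V$ and $V'$. The addition formula for the sine gives $|\sin\psi'-\sin\psi|\le|\sin(\psi'-\psi)|$. Moreover, $\|V\|\,|\sin(\psi'-\psi)|$ is the distance from $V$ to the line through $0$ and $V'$, so it is at most $y$. Dividing by $\sin\psi=f/\|V\|$ yields

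$$\left|\frac{f'/\|V'\|}{f/\|V\|}-1\right|\le \frac yf.\tag{10}$$

For the upper bound we may assume $\omega(V')>0$, so that $f',r'>0$. Then (8)–(10) give $t'\le T(y)$. Since $f'\le f+y$, monotonicity gives $\omega(V')\le W(y)$.

The lower bound is trivial if $y\ge h_0$. If $y<h_0$, then $f'\ge f-y>0$, and (8)–(10) give $t'\ge T(-y)$. Hence $\omega(V')\ge W(-y)$. $\square$

*Proof of Result 1a.* Write $S=t_{AR}(\beta)=\langle e,V\rangle$ with $\|e\|=1$. Before selection, $S$ is standard normal and independent of $V^\perp=V-Se$. Given $V^\perp$ and publication, its density at $x$ is proportional to $\omega(V^\perp+xe)\varphi(x)$. Its upper tail probability at the realized value,

$$P=\frac{\int_0^\infty\omega(V+ye)\varphi(S+y)\,dy}{\int_{-\infty}^\infty\omega(V+ye)\varphi(S+y)\,dy},$$

is therefore conditionally uniform on $(0,1)$.

By Lemma 2, replacing $\omega(V+ye)$ by $W(y)$ weakly raises the integral over $y>0$ and weakly lowers the integral over $y<0$. Thus $P\le G(S)$.

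If $t_\beta>k_\alpha$, then Lemma 1 and (7) give $S\ge h(t_\beta,f)>\eta_\alpha$, so $P\le G(S)\le\alpha$. Consequently,

$$\Pr\nolimits_w[t_\beta>k_\alpha\mid V^\perp]\le\alpha.\tag{11}$$

Averaging over $V^\perp$ proves the first inequality. Replacing $e$ by $-e$ proves the second. $\square$

### 4.2 Sharpness: Result 1b

Suppose that $\kappa(t_*,f_*)<c<k_\alpha(t_*,f_*)$, where $t_*>0$ and $w(t_*,f_*)>0$. Construct $T,W,G$ and $h_0$ at $(t_*,f_*)$, and set

$$h_*=h(c,f_*),\qquad m=f_*-h_*>0,\qquad g=\frac{t_*+f_*}{f_*^2}.$$

By (7), $G(h_*)>\alpha$. Consider the design

$$\hat\pi\sim N(m,1),\qquad \hat\delta=g\hat\pi-1+\varepsilon\xi,\tag{12}$$

where $\xi$ is an independent standard normal variable. For $\varepsilon>0$, this is an instance of (1) with $\beta=g-1/m$, $f=\hat\pi$ and $\sigma(b)^2=(g-b)^2+\varepsilon^2$.

As $\varepsilon\downarrow0$, the design approaches the perfectly endogenous case studied by LMMP. Almost surely,

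$$t\to gf^2-f=T(f-f_*),\qquad t_\beta\to f(f-m)/m.\tag{13}$$

At $f=f_*$ these limits equal $t_*$ and $c$, and both increase strictly for $f\ge f_*$. So the indicator of

$$E=\{f>f_*,\ t>t_*,\ t_\beta>c\}$$

converges almost surely to $1\{f>f_*\}$. On $E$, monotonicity gives $\kappa(t,f)<c<t_\beta$, so the lower bound fails.

Also, $w(t,f)\to W(f-f_*)$ almost surely. This is immediate in case (A). In case (B), put $y=f-f_*$.

- If $y<-h_0$, then either $f\le0$ or the limit of $t$ is negative. So $w$ is eventually zero.
- If $y>-h_0$, both coordinates of the parabola are strictly increasing. For each small $\nu>0$, therefore, $w(t,f)$ eventually lies between $W(y-\nu)$ and $W(y+\nu)$. The monotone function $W$ is continuous outside a countable set.

The variable $y$ has density $\varphi(h_*+y)$. By dominated convergence, $\Pr_w[E]\to G(h_*)>\alpha$. This contradicts the validity of $\kappa$ for small $\varepsilon>0$. $\square$

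### 4.3 Two-sided intervals: Result 2a

The argument splits according to $V^\perp$. If errors can occur in only one specified tail, (11) suffices. If they can occur in the other tail too, the screen must admit the whole center of the distribution of $S$. The next lemma shows that this center has probability at least 0.95.

For $\mu\ge\mu_0=(3+2\sqrt2)\zeta\approx9.587$, define

$$U=\frac{\sqrt{\mu^2+4z\mu}-\mu}{2},\qquad L_0=\frac{\mu-\sqrt{\mu^2-4z\mu}}2,\qquad L_1=\frac{\mu-\zeta-\sqrt{(\mu-\zeta)^2-4\zeta\mu}}2 .$$

These are, in order, the smallest positive solutions $y$ of

$$y+\frac{y^2}\mu=z,\qquad y-\frac{y^2}\mu=z,\qquad \frac{y(\mu-y)}{\mu+y}=\zeta.$$

Put $L=\max\{L_0,L_1\}$.

**Lemma 3.** *For every $\mu\ge\mu_0$, $\Phi(-U)+\Phi(-L)\le0.05$.*

*Proof.* The defining equations show that $U$ increases and $L_1$ decreases in $\mu$. Evaluating them at the endpoints of four intervals settles the range $\mu\le12.2$:

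| Range of $\mu$ | $U\ge$ | $L_1\ge$ | $\Phi(-U)+\Phi(-L_1)\le$ |
|---|---|---|---|
| $[\mu_0,10.4]$ | 1.665 | 2.94 | $.04796+.00165=.04961$ |
| $[10.4,11.2]$ | 1.685 | 2.67 | $.04600+.00380=.04980$ |
| $[11.2,11.8]$ | 1.700 | 2.55 | $.04457+.00539=.04996$ |
| $[11.8,12.2]$ | 1.7116 | 2.487 | $.04349+.00645=.04994$ |

For $\mu\ge12.2$, put $v=z/\mu<1/6$. Let $C(v)=2/(1+\sqrt{1-4v})=\sum_{n\ge0} C_nv^n$ be the generating function of the Catalan numbers. Then $U=zC(-v)$ and $L_0=zC(v)$. It suffices to bound

$$R(v)=\Phi(-zC(-v))+\Phi(-zC(v)),\qquad R(0)=0.05.$$

Since $C'(v)=C(v)^2/\sqrt{1-4v}$, the derivative $R'(v)$ has the sign of

$$D(v)=\frac{z^2}2\big[C(v)^2-C(-v)^2\big]-2\log\frac{C(v)}{C(-v)}-\frac12\log\frac{1+4v}{1-4v}.$$

The standard expansions $C(v)^2=\sum_{n\ge0}C_{n+1}v^n$ and $\log C(v)=\sum_{n\ge1}\binom{2n}{n}v^n/(2n)$ give

$$D(v)=\sum_{n\text{ odd}}b_nv^n,\qquad b_n=z^2C_{n+1}-\frac2n\binom{2n}n-\frac{4^n}n .$$

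Here $b_1=2z^2-8<0$, $b_3=14z^2-104/3>19$ and $b_5=132z^2-305.6>0$. For every $n\ge1$,

$$C_{n+1}=\frac{2(2n+1)}{(n+1)(n+2)}\binom{2n}n\ge\frac1n\binom{2n}n,$$

so $b_n\ge-4^n/n$. Therefore, for $0<v\le1/6$,

$$\frac{d}{dv}\frac{D(v)}v\ \ge\ v\Big(38-\frac{4^7v^4}{1-16v^2}\Big)\ \ge\ v(38-23)>0 .$$

Thus $R'$ changes sign at most once, from negative to positive. The maximum of $R$ on $[0,z/12.2]$ is attained at an endpoint. At $\mu=12.2$ we have $U>1.718$ and $L_0>2.453$, so $R<.04290+.00709<.05$. $\square$

*Proof of Result 2a.* Let $\rho$ be the correlation of $S=t_{AR}(\beta)$ and $f$. Reversing the sign of $Y$ changes neither the screen nor the coverage, so assume $\rho\ge0$. Condition on $V^\perp$. This fixes $Q=f-\rho S$ and leaves $S$ free. In this notation, the identity of LMMP (2020, equation 2) reads

$$t_\beta^2=\frac{S^2f^2}{Q^2+(1-\rho^2)S^2},\qquad f=Q+\rho S.\tag{14}$$

Call a value of $S$ an *error* if it passes the screen and gives $|t_\beta|>k_s^*(f)$. If no negative value of $S$ is an error, then (11) bounds the conditional error probability by 0.05.

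Suppose instead that some negative value is an error. Then $Q>0$. If $\rho=0$, the screen does not depend on $S$ and $|t_\beta|\le|S|$, so the error probability is at most 0.05.

If $\rho>0$, put $\mu=Q/\rho$. At every value of $S$ that passes the screen, $0<f=\rho(\mu+S)\le\mu+S$. By (14) and the monotonicity of $h$,

$$|t_\beta|\le\frac{|S|(\mu+S)}\mu,\qquad h(|t_\beta|,f)\le\frac{|S|(\mu+S)}{\mu+|S|}.$$

An error requires $|t_\beta|>z$. By (7), it also requires $h(|t_\beta|,f)>\eta_{.05}\ge\zeta$. A negative error $S=-y$ must therefore satisfy

$$y-\frac{y^2}{\mu}>z\qquad\text{and}\qquad y^2-(\mu-\zeta)y+\zeta\mu<0.$$

These inequalities force $\mu>\mu_0$ and $y>L$. Likewise, a positive error requires $S>U$.

The interval $(-L,U)$ thus contains no error. All of it passes the screen, because some value below $-L$ passes and $f$ increases with $S$. Conditioning on publication can only raise the probability of this interval, which is at least 0.95 by Lemma 3. Averaging over $V^\perp$ proves validity.

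For minimality, a valid two-sided interval gives a valid lower bound, so $\kappa\ge k_{.05}$ by Result 1b. Suppose that $\kappa(f_*)<z$ for some $f_*>\sqrt s$. Take $\rho=0$ and let $\pi/\sigma_\pi\to\infty$. Then $\Pr[f>f_*]\to1$, and $t_\beta$ tends in law to $N(0,1)$ by (14). The error probability has lower limit at least $2\Phi(-\kappa(f_*))>0.05$, a contradiction. $\square$

*The screen $F>10$ without a sign condition.* Validity follows by conditioning on the sign of $f$. Now let $\kappa(|f|)$ be valid and nonincreasing. The preceding argument still gives $\kappa\ge z$. Suppose that $f_*^2\ge20$ and $\kappa(f_*)<c<k_{.05}(f_*)$. Design (12) gives

$$\Phi(-h_*)\le0.05\big[\Phi(m-\sqrt{10})+\Phi(-m-\sqrt{10})\big].$$

Here $m>f_*-H_{.05}(f_*-\sqrt{10})>1.9$, because the middle expression increases in $f_*$ and is about 1.92 at $f_*=\sqrt{20}$. The second term in brackets is then less than $3\times10^{-6}$ times the first. Hence $c\ge k_{.0500002}(f_*)$. Letting $c\downarrow\kappa(f_*)$ proves the remark in Section 3.2.

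### 4.4 Threshold rules: Results 2b and 2c

*Proof of Result 2b.* By Result 2a, a threshold rule is valid exactly when $k_{.05}(f)\le z$ for every $f$ above both the screen and the threshold. By (7), this condition is

$$H_{.05}(f-\sqrt s)\le h(z,f).$$

The left side decreases continuously from $\infty$ to $\zeta$, and the right side increases to $z>\zeta$. They cross exactly once, at the root of (6).

Equation (5) gives $H_{.05}(z)=z$. At the crossing, $H_{.05}(f-\sqrt s)=h(z,f)<z$, so $f-\sqrt s>z$. As $s\to\infty$, we have $h(z,f)\to z$, and so $f-\sqrt s\to z$. $\square$

*Proof of Result 2c.* Start from the limit (13), with $f=m+N$ and $N$ standard normal. Let $A$ be the event that the threshold rule fails to cover. As $M\to\infty$, $M^\gamma w$ increases to $f_+^\gamma$. The limiting conditional error probability therefore exceeds 0.05 if

$$\Delta(m)=E\big[(1_A-0.05)(1+N/m)_+^\gamma\big]>0.$$

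For large $m$, the event $A$ agrees on $|N|\le m/2$ with $B=\{N>U\}\cup\{N<-L_0\}$, where $U$ and $L_0$ are evaluated at $\mu=m$. The region $|N|>m/2$ contributes an exponentially small amount. Also,

$$U=z-\frac{z^2}m+\frac{2z^3}{m^2}+O(m^{-3}),\qquad L_0=z+\frac{z^2}m+\frac{2z^3}{m^2}+O(m^{-3}).$$

Writing $J=1_B-0.05$, we obtain

$$\begin{aligned}E[J]&=z\varphi(z)(z^4-4z^2)/m^2+O(m^{-3}),\\ E[JN]&=\varphi(U)-\varphi(L_0)=2z^3\varphi(z)/m+O(m^{-2}),\\ E[JN^2]&=2z\varphi(z)+O(m^{-1}).\end{aligned}$$

On $|N|\le m/2$, expand $(1+N/m)^\gamma$ to second order, with remainder $O(|N|^3/m^3)$. This gives

$$\Delta(m)=\frac{z\varphi(z)}{m^2}\Big[z^4-4z^2+(2z^2-1)\gamma+\gamma^2\Big]+O(m^{-3}).\tag{15}$$

The bracket increases in $\gamma\ge0$ and vanishes at $\gamma=0.0899\ldots$, so it is positive for $\gamma\ge0.09$. Fix $m$ with $\Delta(m)>0$. The conditional error probability then exceeds 0.05 for all large $M$. For each such $M$, dominated convergence preserves the strict inequality in design (12) with small $\varepsilon>0$. $\square$

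At $\gamma=0$, the bracket in (15) is negative exactly when $z^2<4$, which matches the boundary that LMMP identify for the existence of a threshold. Since $1.96^2$ is close to 4, very little selection is needed to reverse the sign.

## 5 Conclusion and Extensions

Under Assumption M, a published estimate, its standard error and its first-stage $F$ are enough to correct jointly for weak instruments and selective publication. The lower bound in Result 1a cannot be improved by any valid monotone adjustment. Under a cutoff on the first stage, the same calculation gives the shortest monotone 95 percent interval centered at the estimate.

The corrections are worst-case over $\Sigma$. A reader who can recover $\Sigma$, for example from reported reduced-form and first-stage standard errors, can use the exact conditional probability $P$ of Section 4.1 instead. The filter is also taken as given, and manipulation of the estimates is outside the model.

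Two questions remain open here. When selection depends on $t$, Result 1a gives a valid upper bound, but I have not shown it to be sharp. Result 2a is proved only for hard cutoffs at the 95 percent level. For other filters and levels, $\hat\beta\pm k_{\alpha/2}SE$ is valid, but I have not determined the best two-sided interval.
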